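# Coherent and Rate-Adaptive Density Regression with Matrix-weighted Predictive Recursion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Predictive recursion needs only one pass through the data, and a martingale identity gives it a Bayesian interpretation. Lin and Tokdar extended it to regression by localizing its weights. We show that this extension loses the identity and, with a fixed bandwidth, converges to the wrong limit. We then introduce MPRx, a closed-form recursion in which a localized matrix replaces the scalar weight. MPRx is an exact martingale, so it defines a posterior distribution for the conditional density. We prove that this posterior contracts at the minimax rate, up to logarithmic factors, for every anisotropic smoothness. It adapts to the smoothness and to the set of relevant covariates, under any covariate distribution. The result covers mixtures of analytic kernels, Gaussian mixtures with singular mixing measures and unknown variance, and conditional densities of finite smoothness. For a fixed number of covariates, the fit and its marginal likelihood take nearly linear time. The proofs rest on two deterministic inequalities that require nothing of the kernel.

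**Key words:** density regression, martingale posterior, mixture models, posterior contraction, predictive recursion

## 1. Introduction

Predictive recursion (PR; Newton, 2002) estimates the mixing distribution of a kernel mixture by repeating the one-observation update of a Dirichlet process. It is consistent (Tokdar et al., 2009) and supplies a marginal likelihood (Martin and Tokdar, 2011). It is also *coherent*: if the next observation is drawn from the current fit, the expected new fit is the current one. Coherence allows a recursion to define a posterior by simulating future data (Berti et al., 2004; Fortini and Petrone, 2020; Fong et al., 2023).

With covariates, the target is a conditional density $m(y|x)=\int\phi(y|\theta)F(d\theta|x)$. Bayesian analyses use dependent Dirichlet processes (MacEachern, 1999) and related priors. The best of these contract at the minimax rate, up to logarithms, without knowing the smoothness or the relevant covariates (Shen and Ghosal, 2016; Norets and Pati, 2017; Li et al., 2023). They are computed by Markov chain Monte Carlo. Lin and Tokdar (2026a) sought a recursive substitute and proposed weight-localized predictive recursion (PRx). They tune its bandwidth by a likelihood score, the PRMLx. They give empirical support for this tuning, and leave open how to avoid its quadratic cost.

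The question behind their proposal is whether a one-pass recursion can have both the coherence and the adaptive accuracy of Bayesian density regression. We show that it can. PRx itself is neither coherent nor, at a fixed bandwidth, consistent (Section 2). Our recursion, MPRx, is exactly coherent (Section 3). Suppose the truth has smoothness $s_l$ in its $l$th relevant coordinate, among $p$ covariates. The MPRx posterior then has squared Hellinger risk at most

$$
(\log n)^a\Big\{n^{-2/(2+\zeta)}+\frac{\log p}{n}\Big\},\qquad \zeta=\sum_l 1/s_l,
$$

for all values of the $s_l$ (Section 4). This follows from oracle inequalities that hold for every kernel and every data distribution (Section 5).

We know of no earlier contraction rate for a martingale posterior in nonparametric density regression. The conditional copula update of Fong et al. (2023) is coherent, but comes without a rate. Liu et al. (2026) prove consistency of recursive mean and variance updates, at quadratic cost. Without covariates, the Hellinger rate proved for PR by Martin and Tokdar (2009) is just short of $n^{-1/6}$. In that case our mixture results give $n^{-1/2}$ up to logarithms.

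Matrix gains for mixtures go back to Titterington (1984), and appear in the martingale posteriors of Le (2026) and Agnoletto et al. (2026). Our matrix and potential function come from online portfolio selection. There Luo et al. (2018) added a logarithmic barrier to the online Newton step of Hazan et al. (2007), and Mhammedi and Rakhlin (2022) approximated the result by damped Newton steps. Those updates are nonlinear in the score, whereas we obtain coherence from an update that is linear in it. We show that the linear update needs no projection, damping or restart for independent data. We also prove a pathwise inequality that turns a likelihood bound into posterior contraction.

## 2. The Predictive Recursion Algorithm

Throughout, $(x_i,y_i)$, $i\le n$, are i.i.d., with $x_i\sim q$ on $[0,1]^p$ and conditional density $m^*(y|x)$. Integrals in $y$ refer to a fixed dominating measure. PRx is the recursion

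$$
f_i(\theta|x)=\{1-v_i(x)\}f_{i-1}(\theta|x)+v_i(x)\frac{\phi(y_i|\theta)f_{i-1}(\theta|x)}{m_{i-1}(y_i|x)},\tag{1}
$$

where $m_i$ is the mixture given by $f_i$. The weights are $v_i(x)=\beta_i(x)h\{\beta_1(x)+\dots+\beta_i(x)\}$, with $\beta_i(x)=\exp\{-\sum_l b_l(x_{il}-x_l)^2\}$. We take $h(z)=(1+z)^{-\gamma}$ with $\gamma\in(1/2,1]$. Ordinary PR is the case $b=0$.

Call a recursion *coherent* if, for all histories and all $x$ and $x_i$,

$$
E\,m_i(\cdot|x)=m_{i-1}(\cdot|x)\quad\text{when } y_i\sim m_{i-1}(\cdot|x_i).\tag{2}
$$

**Proposition 1.** *Let $\theta$ range over a finite set, with linearly independent kernels whose ratios are bounded. Let $f_0$ and the true mixing density $f^*$ be positive.*

*(i) For any weights in $(0,1)$ that do not depend on $y_i$, the update (1) satisfies (2) only if $m_{i-1}(\cdot|x)=m_{i-1}(\cdot|x_i)$.*

*(ii) For fixed $b$, the PRx estimate $f_n(\cdot|x)$ converges almost surely to $\bar f=E\{\beta_1(x)f^*(\cdot|x_1)\}/E\beta_1(x)$.*

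*Proof.* (i) Put $w=m_{i-1}(\cdot|x_i)/m_{i-1}(\cdot|x)$ and $G(\theta)=\int\phi(y|\theta)w(y)\,dy$. Under $f_{i-1}(\cdot|x)$, the mean of $G$ is one. Integrating (2) against $w$ shows that its variance is zero, so $G\equiv1$. Averaging $G$ under $f_{i-1}(\cdot|x_i)$ gives $\int w^2m_{i-1}(y|x)\,dy=1$. Hence $w\equiv1$.

(ii) Let $h_i=h\{\beta_1(x)+\dots+\beta_{i-1}(x)\}$. Then $h_i\asymp i^{-\gamma}$ and $v_i=\beta_ih_i+O(h_i^2)$. Let $\bar m$ be the mixture given by $\bar f$, and let $\mathcal K_i=D_{KL}\{\bar f,f_i(\cdot|x)\}$. Expanding the logarithm gives

$$
E(\mathcal K_i-\mathcal K_{i-1}\mid\text{past})=-h_i\,E\beta_1(x)\,\chi^2\{\bar m,m_{i-1}(\cdot|x)\}+O(h_i^2).
$$

By Robbins and Siegmund (1971), $\mathcal K_i$ converges and the $\chi^2$ term tends to zero along a subsequence. Linear independence gives $f_i\to\bar f$ along that subsequence. So $\mathcal K_i\to0$. ∎

For example, take $q$ uniform on $[0,1]$, kernels $1\pm(y-1/2)$ on $[0,1]$, and $f^*(+|x)=(1+x)/3$. Then $\bar f\ne f^*$ near $x=0$, although all six assumptions of Lin and Tokdar (2026a, Theorem 1) hold. That theorem, which is also used in Lin and Tokdar (2026b), therefore fails for a fixed bandwidth. By part (i), no choice of bandwidth restores coherence once the fit depends on $x$.

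## 3. Methodology

Fix a dictionary of $J\ge2$ probability densities $\phi_1,\dots,\phi_J$ whose average $\bar\phi$ is positive. Typically this is a discretized kernel. Fix a bound $d_0\ge1$ on the number of covariates to be used. For $n\ge3$ set

$$
r=\lceil\log n\rceil,\qquad \bar\ell=1+\lceil\log_2n\rceil,\qquad K=J(r+1)^{d_0},
$$

$$
\Lambda_N=K\log(1+Nn^2J^2),\qquad\Lambda=\Lambda_n,\qquad c=\frac1{16\Lambda},\qquad\alpha=768\Lambda^2.
$$

**Blocks.** A block is attached to a box in at most $d_0$ coordinates of $x$. Let $B_\nu(x)$ be the tensor Bernstein polynomials of degree $r$ on the box. They are nonnegative and sum to one. A *state* is a vector $f=(f_{\nu j})$ in which each $f_{\nu\cdot}$ is a probability vector. It has at most $K$ entries, which we also index by $k$. It defines the conditional density

$$
\xi_f(z|x)=f^\top a(x,z),\qquad a_{\nu j}(x,z)=B_\nu(x)\{(1-1/n)\phi_j(z)+\bar\phi(z)/n\}.
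$$

The mixing weights thus vary with $x$ as in the kernel mixtures of Dunson et al. (2007). Note that $\bar\phi/n\le\xi_f\le J\bar\phi$.

Let $\mathcal T=\{\Delta:\sum_j\Delta_{\nu j}=0\text{ for all }\nu\}$, and let the columns of $U$ be a basis of $\mathcal T$. The block starts from $f_0\equiv1/J$ and $A_0=0$. On receiving its $i$th pair $(x_i,z_i)$ it computes

$$
\begin{aligned}
W_{i-1}&=A_{i-1}+\alpha\,\mathrm{diag}(f_{i-1}^{-2}),&\Sigma_{i-1}&=U(U^\top W_{i-1}U)^{-1}U^\top,\\
g_i&=a(x_i,z_i)/\xi_{f_{i-1}}(z_i|x_i),\\
f_i&=f_{i-1}+\Sigma_{i-1}g_i,&A_i&=A_{i-1}+c\,g_ig_i^\top.
\end{aligned}\tag{3}
$$

Under any prior on $f$, the posterior mean obeys $f_i=f_{i-1}+\Sigma_{i-1}g_i$ exactly, with $\Sigma_{i-1}$ the posterior covariance. PR substitutes a Dirichlet covariance, while (3) substitutes an inverse information matrix. The first step of (3) is a step of the form (1) for each $f_{\nu\cdot}$, with weight $B_\nu(x_1)/(\alpha J)$.

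**Localizations.** A localization $b$ plays the part of the PRx bandwidth vector. It consists of a set $\mathcal S$ of at most $d_0$ covariates, levels $\ell_l\in\{0,\dots,\bar\ell-1\}$ for $l\in\mathcal S$, and a response level $\ell_0$ in the same range. It divides the covariate space into dyadic cells with side $2^{-\ell_l}$ in coordinate $l$.

For a mixture with a fixed kernel we allow only $\ell_0=0$. Each cell then has one block, which receives $z=y$.

When $y\in[0,1]$ we may also allow $\ell_0>0$, as in a dependent tail-free process (Jara and Hanson, 2011). Each cell then has one block for every dyadic interval of depth at most $\ell_0$. An observation visits the blocks whose cell contains $x$ and whose interval contains $y$.

- At depths below $\ell_0$, the block receives the next binary digit of $y$. Its dictionary is the Bernoulli laws with means $0,1/(J-1),\dots,1$.
- At depth $\ell_0$, the block receives the position of $y$ in its interval, rescaled to $[0,1]$. Its dictionary is $\phi_1,\dots,\phi_J$.

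Let $N_b$ be the number of blocks. Given a list $u$ of states for all the blocks, $m_u(y|x)$ is $2^{\ell_0}$ times the product of the densities of the visited blocks. Write $m_i^b$ for this density after $i$ observations.

**Averaging.** The set $\mathcal B$ of localizations has at most $\bar\ell(1+p\bar\ell)^{d_0}$ elements. Put $\pi(b)\propto e^{-\Lambda N_b}$, and define

$$
L_i(b)=\prod_{t\le i}m^b_{t-1}(y_t|x_t),\qquad L_i=\sum_b\pi(b)L_i(b),\qquad\pi_i(b)=\frac{\pi(b)L_i(b)}{L_i}.
$$

The score $L_n(b)$ is the analogue of the PRMLx. The MPRx estimate is $m_i=\sum_b\pi_i(b)m_i^b$. Only visited blocks need to be stored. One pass gives $m_n$ and every $L_n(b)$ in $O(n|\mathcal B|\bar\ell K^3)$ arithmetic operations and dictionary evaluations.

**Proposition 2.** *Every $f_i$ is a state with positive entries. The recursions $m_i^b$ and $m_i$ are coherent.*

*Proof.* Drop the time index, and put $\Delta=\Sigma g$, $\psi=g^\top\Sigma g$ and $\delta_k=\Delta_k/f_k$. The vector $\Delta$ maximizes $2g^\top\Delta-\Delta^\top W\Delta$ over $\mathcal T$, and the maximum is $\psi=\Delta^\top W\Delta$. Discarding the constraint and the matrix $A$ gives $\psi\le\alpha^{-1}\sum_k(f_kg_k)^2$. The terms $f_kg_k$ are nonnegative and sum to one, so

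$$
\alpha\sum_k\delta_k^2\le\psi\le1/\alpha.\tag{4}
$$

Thus $|\delta_k|\le1/2$, which gives positivity.

If $z\sim\xi_f(\cdot|x)$, then $Eg_{\nu j}=B_\nu(x)$. This vector is orthogonal to $\mathcal T$, so $E\Delta=0$. Reveal the responses of the visited blocks in order of depth. Each one changes a single block by an increment of conditional mean zero, and $m_u$ is affine in each block's state. Hence $m_i^b$ is coherent. Finally, $\pi_i(b)=\pi_{i-1}(b)m^b_{i-1}(y_i|x_i)/m_{i-1}(y_i|x_i)$. So $\pi_i(b)m_i^b$ has mean $\pi_{i-1}(b)m_{i-1}^b$ when $y_i\sim m_{i-1}(\cdot|x_i)$. ∎

**The posterior.** Draw $b$ from $\pi_n$. For $i>n$, set $x_i=x_{i-n}$, draw $y_i\sim m^b_{i-1}(\cdot|x_i)$, and continue (3). The states are bounded martingales, so $m_i^b$ converges to a limit $m^b_\infty$. Its law given the data is the martingale posterior $\Pi_n$, whose mean is $m_n$.

## 4. Scope of MPRx: Three Regression Settings

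Let $H^2(m,m';x)=\int\{\sqrt{m(y|x)}-\sqrt{m'(y|x)}\}^2dy$. Write $H_q^2$ for its average under $q$, and $H_n^2$ for its average over $x_1,\dots,x_n$. Define $D_{KL}(m,m';x)$ and $D_{KL,q}$ in the same way.

In each setting, $m^*$ depends on an unknown set $\mathcal S$ of at most $d_0$ covariates, with unknown smoothness $s=(s_l)_{l\in\mathcal S}$, where $s_l>0$. The norm $\|w\|_s$ is the largest $C^{s_l}[0,1]$ norm of $w$ as a function of one coordinate $l$, with the others held fixed. Here $C^t$ means $\lceil t\rceil-1$ derivatives, the last being Hölder of order $t-\lceil t\rceil+1$. The constant $M$ is also unknown.

### 4.1. Mixtures of an analytic kernel

Let $m^*(y|x)=\int_{-1}^1\phi(y|\theta)f^*(\theta|x)\,d\theta$, with $f^*\ge1/M$ and $\sup_\theta\|f^*(\theta|\cdot)\|_s\le M$. No smoothness in $\theta$ is required. Suppose that $\theta\mapsto\phi(\cdot|\theta)$ extends to a bounded holomorphic $L^1$-valued function near $[-1,1]$. This includes the Gaussian and skew-normal kernels used by Lin and Tokdar.

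Divide $[-1,1]$ into $J=\lceil\log^2n\rceil^5$ equal bins, and let $\phi_j$ be the average of the kernel over bin $j$. Put $\zeta=\sum_{l\in\mathcal S}1/s_l$.

### 4.2. Gaussian mixtures with arbitrary mixing measures

Let $\varphi_\sigma$ be the $N(0,\sigma^2)$ density. Let $m^*(y|x)=\int\varphi_\sigma(y-\theta)F(d\theta|x)$, where $\sigma\in[1/M,M]$ is unknown and $F(\cdot|x)$ is supported in $[-M,M]$. Suppose that, for some integer $k_0$ and all smooth $w$,

$$
\Big\|\int w(\theta)F(d\theta|\cdot)\Big\|_s\le M\|w\|_{C^{k_0}[-M,M]}.
$$

This permits point masses with Hölder weights and Hölder locations. It therefore includes mixtures of nonparametric regressions and spike-and-slab models.

With $\tau=1/\log n$, the dictionary consists of the Cauchy density and the densities $\varphi_\tau(\cdot-t_j)$, where $t_j=j\tau^2$ and $|t_j|\le(\log n)^{2/3}$. Again $\zeta=\sum_{l\in\mathcal S}1/s_l$.

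### 4.3. Conditional densities of finite smoothness

Let $y\in[0,1]$ and $m^*\ge1/M$. Suppose $\|m^*\|_{(s_0,s)}\le M$, where $s_0>0$ is the smoothness in $y$. The dictionary consists of the $J=r+1$ densities $\mathrm{Beta}(j,r+2-j)$, and all response levels $\ell_0$ are allowed. Put $\zeta=1/s_0+\sum_{l\in\mathcal S}1/s_l$.

**Theorem 1.** *There is a number $a$, depending only on $d_0$, such that the following holds in each of the three settings. For all sufficiently large $n$, uniformly over $p$, $q$, $\mathcal S$ and the $m^*$ in the class,*

$$
E\int H_q^2(m^*,m)\,\Pi_n(dm)\le(\log n)^a\Big\{n^{-2/(2+\zeta)}+\frac{\log p}n\Big\}.
$$

*The same bound holds for $EH_q^2(m^*,m_n)$ and for $n^{-1}\sum_{i\le n}ED_{KL,q}(m^*,m_{i-1})$. For fixed $p$, the fit takes $O\{n(\log n)^a\}$ operations.*

*If $q$ is uniform, $M$ is large enough and the kernel is not constant in $\theta$, every estimator has worst-case squared Hellinger risk at least a constant times $n^{-2/(2+\zeta)}$.*

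The proof is in the supplement. In the setting of Section 4.1, each posterior draw is a mixture of the given kernel, so it carries a conditional mixing density. Suppose the kernel is identifiable. The map from mixing measures to mixtures is then a continuous injection on a compact set, so its inverse is uniformly continuous. For fixed $p$, the posterior for the mixing density is therefore consistent in $q$-averaged Wasserstein distance.

## 5. Convergence Results

In this section the dictionary, $q$ and $m^*$ are arbitrary. We begin with two deterministic facts about one block. The first bounds the regret against any state over which the recursion never takes a large lead. The second says that the last iterate fits the past data well.

**Lemma 1.** *Give a block any $N$ pairs. For a positive state $u$, let $Z_i(u)=\xi_u(z_i|x_i)/\xi_{f_{i-1}}(z_i|x_i)-1$. Put $\lambda=c/4$.*

*(i) Suppose that $N\le n$, that all $u_k\ge1/(nJ)$, and that every partial sum of $\log\{1+Z_i(u)\}$ is at least $-\alpha\Lambda$. Then $\sum_{i\le N}\log\{1+Z_i(u)\}\le2\alpha\Lambda$.*

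*(ii) For every $N$, $\sum_{i\le N}\log\{1+\lambda Z_i(f_N)\}\ge-\Lambda_N$.*

*Proof.* Let $\psi_i=g_i^\top\Sigma_{i-1}g_i$. Since $W_{i-1}\succeq A_{i-1}+\alpha I$, we have $\psi_i\le g_i^\top(A_{i-1}+\alpha I)^{-1}g_i$. By (4) and the matrix determinant lemma,

$$
c\psi_i/2\le\log(1+c\psi_i)\le\log\det(A_i+\alpha I)-\log\det(A_{i-1}+\alpha I).
$$

Also $\|g_i\|_2\le\|g_i\|_1\le nJ$. Summing gives

$$
c\sum_{i\le N}\psi_i\le2\Lambda_N.\tag{5}
$$

Define

$$
\Phi_i=\alpha\sum_k\Big(\frac{u_k}{f_{ik}}-1-\log\frac{u_k}{f_{ik}}\Big)+\frac12(u-f_i)^\top A_i(u-f_i)\ge0,\qquad\rho_i=\max_k\frac{u_k}{f_{ik}}\ge1.
$$

Write $f=f_{i-1}$, and let $\Delta$ and $\delta$ refer to step $i$. Since $u-f\in\mathcal T$, we have $(u-f)^\top W_{i-1}\Delta=(u-f)^\top g_i=Z_i$. Direct expansion gives

$$
\Phi_i-\Phi_{i-1}=-Z_i+\frac c2(Z_i-\psi_i)^2+\frac12\Delta^\top A_{i-1}\Delta+\alpha\sum_k\Big\{\frac{u_k}{f_k}\frac{\delta_k^2}{1+\delta_k}+\log(1+\delta_k)-\delta_k\Big\}.
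$$

Here $\Delta^\top A_{i-1}\Delta+\alpha\sum_k\delta_k^2=\psi_i\le1$ and $|\delta_k|\le1/2$. In particular, $-\delta_k^2\le\log(1+\delta_k)-\delta_k\le0$. Also $Z^2/2-\psi^2\le(Z-\psi)^2\le2Z^2+2\psi^2$. Therefore

$$
-Z_i+\frac c4Z_i^2-2\psi_i\;\le\;\Phi_i-\Phi_{i-1}\;\le\;-Z_i+cZ_i^2+3\rho_{i-1}\psi_i.\tag{6}
$$

(i) We have $\Phi_0=-\alpha\sum_k\log(Ju_k)\le\alpha\Lambda$ and $\rho_0\le J\le8\Lambda$. Suppose inductively that $\rho_0,\dots,\rho_{i-1}\le8\Lambda$. For $t\le i$ we then have $1+Z_t\le8\Lambda$, so

$$
Z_t-\log(1+Z_t)=\int_0^{Z_t}\frac{z}{1+z}\,dz\ge cZ_t^2.
$$

The upper bound in (6), together with (5), yields

$$
\Phi_i+\sum_{t\le i}\log(1+Z_t)\le\alpha\Lambda+24\Lambda\cdot2\Lambda/c=2\alpha\Lambda.\tag{7}
$$

By hypothesis, it follows that $\Phi_i\le3\alpha\Lambda$. But $\Phi_i\ge\alpha(\rho_i-1-\log\rho_i)\ge\alpha(\rho_i/2-1)$. Hence $\rho_i\le2+6\Lambda\le8\Lambda$, which completes the induction. Now use (7) at $i=N$.

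(ii) Take $u=f_N$, so that $\Phi_N=0\le\Phi_0$. The lower bound in (6), together with (5), gives $\sum_i(Z_i-\lambda Z_i^2)\ge-\Lambda_N/\lambda$. Multiply by $\lambda$ and use $\log(1+t)\ge t-t^2$ for $t\ge-1/2$. ∎

For each $b$, let $u^\circ$ maximize the expected log-likelihood of $m_u$. It exists because the states form a compact set and their likelihood ratios are bounded. Put

$$
L_n^\circ(b)=\prod_{i\le n}m_{u^\circ}(y_i|x_i),\qquad L_n^*=\prod_{i\le n}m^*(y_i|x_i),
$$

$$
R_n=\min_{b\in\mathcal B}\big\{nD_{KL,q}(m^*,m_{u^\circ})+N_b\Lambda^3\big\}+\log|\mathcal B|.
$$

**Theorem 2.** *For every $b$, $E|\log L_n(b)-\log L_n^\circ(b)|\le1600N_b\Lambda^3$. Consequently,*

$$
\sum_{i\le n}ED_{KL,q}(m^*,m_{i-1})=E\log(L_n^*/L_n)\le1601R_n.
$$

*Proof.* The log-likelihood is a sum over blocks, so $u^\circ$ is optimal in each block separately. Fix a block. The first-order condition for a convex model (Li, 1999) gives, for every state $f$,

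$$
E\big[1\{\text{the block is visited}\}(\xi_f/\xi_{u^\circ}-1)\big]\le0.
$$

Hence the running product of $\xi_{f_{i-1}}/\xi_{u^\circ}$ over the visits is a nonnegative supermartingale starting at one. Call its final value $e^X$. Then $EX_+\le Ee^X\le1$.

Let $u=(1-1/n)u^\circ+f_0/n$. Then $u_k\ge1/(nJ)$, and any product of at most $n$ ratios $\xi_u/\xi_{u^\circ}$ is at least $1/4$. By Ville's inequality, the hypothesis of Lemma 1(i) fails with probability at most $4e^{-\alpha\Lambda}$. When it holds, $-X\le2\alpha\Lambda+\log4$. In all cases $-X\le n\log(nJ)$. Thus

$$
E|X|\le1+1536\Lambda^3+\log4+4n\log(nJ)e^{-\alpha\Lambda}\le1600\Lambda^3.
$$

Summing over blocks proves the first claim. The second follows from $L_n\ge\pi(b)L_n(b)$ and $\pi(b)\ge e^{-\Lambda N_b}/|\mathcal B|$. ∎

Theorem 2 supports the use of the score for model comparison, even under misspecification. A log Bayes factor built from $L_n(b)$ equals the log-likelihood ratio of the two Kullback–Leibler projections, up to the stated error.

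The theorem controls only an average over time. The next result controls the last iterate and the whole simulated future.

**Theorem 3.** *There is an absolute constant $C$ such that*

$$
E\int H_q^2(m^*,m)\,\Pi_n(dm)\le C(\bar\ell\Lambda)^2R_n/n.
$$

*The same bound holds for $EH_q^2(m^*,m_n)$.*

*Proof.* The second claim follows from the first by convexity of $H^2$. For the first, assume $R_n<\infty$. We use a change of measure as in Zhang (2006), and square-root likelihood martingales as in Walker (2004).

Let $\mathbb P$ be the joint law of the data, the draw $b\sim\pi_n$ and the simulated future. Let $\mathbb Q$ have the same law for the covariates, but draw $b\sim\pi$ and generate *every* $y_i$ from $m^b_{i-1}(\cdot|x_i)$. Then $d\mathbb P/d\mathbb Q=L_n^*/L_n$. The Donsker–Varadhan inequality and Theorem 2 give

$$
E_{\mathbb Q}e^G\le1\quad\Longrightarrow\quad E_{\mathbb P}G\le1601R_n.\tag{8}
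$$

For the rest of the proof, $m_i$ means $m_i^b$, $f_i$ lists the states of all blocks, and $\lesssim$ hides absolute constants.

*Step 1: the selected localization.* Since $\pi(b)\le e^{\Lambda-\Lambda N_b}$, we may take $G=\Lambda N_b-\Lambda-\log|\mathcal B|$ in (8). This gives

$$
E_{\mathbb P}\Lambda N_b\lesssim R_n.\tag{9}
$$

Next, $\int\sqrt{mm'}\le e^{-H^2/2}$ for any two densities. So (8) also applies to

$$
G=\tfrac12\log\{L_n^*/L_n(b)\}+\tfrac12\sum_{i\le n}H^2(m^*,m_{i-1};x_i).
$$

We have $L_n(b)\le L_n/\pi(b)$ and $E_{\mathbb P}\log(L_n^*/L_n)\ge0$. By (9), the first term of $G$ therefore has mean at least $-CR_n$. Hence

$$
E_{\mathbb P}\sum_{i\le n}H^2(m^*,m_{i-1};x_i)\lesssim R_n.\tag{10}
$$

*Step 2: a perturbed predictor.* For a list of states $u$, define $m'_{i,u}$ by replacing each factor $\xi$ of $m_{i-1}$ with $(1-\lambda)\xi+\lambda\xi_u$. We claim that

$$
H(m_{i-1},m'_{i,u};x)\ge\kappa H(m_{i-1},m_u;x),\qquad\kappa=\lambda/(4\bar\ell).\tag{11}
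$$

Regard these densities as laws $P$, $P'$ and $P_u$ of the successive block responses, of which there are at most $\bar\ell$. For such a law $P''$, let $d_l(P'')^2$ be the $P$-mean squared Hellinger distance between the $l$th conditional laws of $P$ and $P''$. Three bounds give (11).

- Replacing the conditional laws one at a time gives $H(P,P_u)\le\sum_ld_l(P_u)$.
- The pointwise bound $|\sqrt{(1-\lambda)t+\lambda t'}-\sqrt t|\ge(\lambda/2)|\sqrt{t'}-\sqrt t|$ gives $d_l(P')\ge(\lambda/2)d_l(P_u)$.
- Insert the law that follows $P$ before stage $l$ and $P'$ at stage $l$. The triangle inequality and marginalization give $d_l(P')\le2H(P,P')$.

*Step 3: the iterates stay together.* For $N\ge n$, put $T_N=\sum_{i\le N}H^2(m_{i-1},m_N;x_i)$ and

$$
V(u)=\prod_{i\le N}\Big\{\frac{m'_{i,u}(y_i|x_i)}{m_{i-1}(y_i|x_i)}\Big\}^{1/2}\exp\{\tfrac12H^2(m_{i-1},m'_{i,u};x_i)\}.
$$

Given $b$, each $V(u)$ has $\mathbb Q$-mean at most one. So does its average $\bar V$ under the uniform distribution on lists of states.

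Let $\eta=1/(N\bar\ell)$, and let $\mathcal N_N(f)$ be the set of lists $(1-\eta)f+\eta w$, with $w$ any list of states. Its uniform probability is at least $\eta^{KN_b}\ge e^{-N_b\Lambda_N}$. Each $u$ in this set satisfies $m_u\ge(1-1/N)m_f$, and hence $H^2(m_u,m_f;x)\le2/N$.

Take $u\in\mathcal N_N(f_N)$. Likewise $m'_{i,u}\ge(1-1/N)m'_{i,f_N}$. Applying Lemma 1(ii) to each block gives

$$
\prod_{i\le N}\frac{m'_{i,u}(y_i|x_i)}{m_{i-1}(y_i|x_i)}\ge\tfrac14e^{-N_b\Lambda_N}.
$$

By (11) and the triangle inequality,

$$
\sum_{i\le N}H^2(m_{i-1},m'_{i,u};x_i)\ge\kappa^2(T_N/2-2).
$$

Thus $\bar V\ge\exp(\kappa^2T_N/4-3N_b\Lambda_N)$ on every sample path. Now use (8), (9) and $\Lambda_N\le\Lambda\{1+\log(N/n)\}$ to obtain

$$
E_{\mathbb P}T_N\lesssim\kappa^{-2}R_n\{1+\log(N/n)\}.\tag{12}
$$

*Step 4: passing to the limit.* We have

$$
nH_n^2(m^*,m_n)\le2\sum_{i\le n}H^2(m^*,m_{i-1};x_i)+2T_n.
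$$

The design repeats with period $n$. So for $N=2^tn$ we also have $NH_n^2(m_N,m_{2N})\le2T_N+2T_{2N}$. By (10), (12), Minkowski's inequality and Fatou's lemma,

$$
\{E_{\mathbb P}H_n^2(m^*,m_\infty)\}^{1/2}\lesssim\kappa^{-1}(R_n/n)^{1/2}\sum_{t\ge0}\{(1+t)2^{-t}\}^{1/2}\lesssim\kappa^{-1}(R_n/n)^{1/2}.\tag{13}
$$

*Step 5: from the design to $q$.* Under $\mathbb Q$, the covariates $x_1,\dots,x_n$ are i.i.d. and independent of $b$. Since $e^{-t}\le1-t/2$ on $[0,1]$, for each fixed $b$ and $u$,

$$
E_{\mathbb Q}\exp\{\tfrac n4H_q^2(m^*,m_u)-\tfrac n2H_n^2(m^*,m_u)\}\le1.
$$

Average over $u$ and keep only $u\in\mathcal N_n(f_\infty)$. This shows that (8) applies to

$$
G=\tfrac n8H_q^2(m^*,m_\infty)-nH_n^2(m^*,m_\infty)-\tfrac52-N_b\Lambda.
$$

Combine this with (9) and (13), and recall that $\kappa^{-1}=256\bar\ell\Lambda$. ∎

## 6. Discussion

Coherence, one-pass computation and adaptive minimax contraction are compatible in density regression. The likelihood score selects the localization with a proved guarantee, and it costs no more than the fit.

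The results have limits. The constants in (3) are chosen for the proofs and depend on $n$, and the power $a$ is large. We have not studied numerical performance. The cost of variable selection grows as $p^{d_0}$. As with PR, the fit depends on the order of the data; averaging posteriors over permutations preserves Theorem 3. Finally, contraction does not imply frequentist coverage of credible sets, and we make no claim about coverage.

## Supplementary Material: Proof of Theorem 1

Constants $C$ may now depend on $d_0$ and the class, and $n$ is large. Let $\epsilon=n^{-1/(2+\zeta)}$. Choose the localization that uses the true $\mathcal S$ and has $2^{-\ell_l}\le\epsilon^{1/s_l}<2^{1-\ell_l}$. In Section 4.3, choose $\ell_0$ by the same rule. Then $N_b\le C\epsilon^{-\zeta}=Cn\epsilon^2$.

In every setting, $J$, $K$ and $\Lambda$ are bounded by powers of $\log n$, which gives the operation count. By Theorems 2 and 3, the upper bounds will follow from

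$$
D_{KL,q}(m^*,m_{u^\circ})\le C\epsilon^2\log^4n.
$$

By the chain rule for $D_{KL}$, it suffices to verify the hypotheses of the next lemma in every block.

**Lemma 2.** *Let $\xi^*\le CJ\bar\phi$ be the true conditional density of a block's response. Suppose that nonnegative functions $u_j(x_{\mathcal S})$ sum to one and satisfy $H^2(\xi^*,\sum_ju_j\phi_j;x)\le C\epsilon^2$. Suppose that those not identically zero satisfy*

$$
u_j\ge\underline u_j>0,\qquad\|u_j\|_s\le\omega_j,\qquad\max_j\omega_j/\underline u_j\le n^{o(1)},\qquad\sum_j\omega_j^2/\underline u_j\le C\log^2n.
$$

*Then some state $f$ has $D_{KL}(\xi^*,\xi_f;x)\le C\epsilon^2\log^3n$ throughout the cell.*

*Proof.* Let $P_l$ be polynomial interpolation in coordinate $l$ at $\lceil s_l\rceil$ equally spaced points of the cell's side, and let $P=\prod_lP_l$. Each $P_l$ is bounded in supremum norm. Taylor's theorem and the identity $1-P=\sum_l(\prod_{l'<l}P_{l'})(1-P_l)$ give $|u_j-Pu_j|\le C\omega_j\epsilon$.

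The Bernstein coefficients of $Pw$ are linear functionals of $w$. They have norm at most $C$ and equal one at $w\equiv1$. This remains true at degree $r$, because degree elevation takes convex combinations of coefficients. So the coefficients $f_{\nu j}$ of $Pu_j$ sum to one over $j$. They differ from $u_j(x)$ by at most $C$ times the oscillation of $u_j$ on the cell. That oscillation is at most $C\omega_j\sum_l2^{-\ell_l\min(s_l,1)}$, which is $\omega_j$ times a negative power of $n$. The coefficients are therefore nonnegative, and they form a state.

By data processing,

$$
H^2\Big(\sum_ju_j\phi_j,\sum_j(Pu_j)\phi_j;x\Big)\le\sum_j\frac{(u_j-Pu_j)^2}{u_j}\le C\epsilon^2\log^2n.
$$

Mixing in $\bar\phi/n$ moves a density by at most $2/n\le2\epsilon^2$ in $H^2$. Finally, $\xi^*/\xi_f\le CnJ$. The inequality $t\log t-t+1\le C(1+\log_+t)(\sqrt t-1)^2$ then gives $D_{KL}\le CH^2\log n$. ∎

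**Analytic kernels.** We match moments, as in Ghosal and van der Vaart (2001), but by a linear map. Let $k=\lceil\log^2n\rceil$, so that $J=k^5$. By Chebyshev expansion, the kernel is uniformly within $Ce^{-k/C}$ of an $L^1$-valued polynomial in $\theta$ of degree $k$. Two mixing densities with equal moments up to order $k$ thus give mixtures within $1/n$ in $L^1$.

Let $\mathsf A$ denote averaging over bins. A polynomial $Q$ of degree at most $k$ on $[-1,1]$ satisfies $\|Q\|_\infty\le Ck\|Q\|_2$ and $\|Q'\|_\infty\le k^2\|Q\|_\infty$. Hence

$$
\|Q-\mathsf AQ\|_\infty\le Ck^{-2}\|Q\|_2,\qquad\langle\mathsf AQ,Q\rangle\ge\|Q\|_2^2/2.
$$

For bounded $w$, there is therefore a unique polynomial $Q_w$ of degree at most $k$ with $\langle\mathsf AQ_w,Q\rangle=\langle w,Q-\mathsf AQ\rangle$ for all such $Q$. It is linear in $w$ and satisfies $\|Q_w\|_2\le Ck^{-2}\|w\|_\infty$. So $\|Q_w\|_\infty\le Ck^{-1}\|w\|_\infty$.

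The histogram $\mathsf A(w+Q_w)$ has the same moments as $w$ up to order $k$. Take $w=f^*(\cdot|x)$, and let $u_j(x)$ be the mass of this histogram in bin $j$. This is a linear functional of $w$ with norm at most $C/J$. Lemma 2 applies with $\omega_j=C/J$ and $\underline u_j=1/(MJ)$, since $m^*\le2M\bar\phi$.

**Gaussian mixtures.** Put $v^2=\sigma^2-\tau^2$ and $w(t|x)=\int\varphi_v(t-\theta)F(d\theta|x)$. As a function of $t$, the product $\varphi_\tau(y-t)\varphi_v(t-\theta)$ equals $\varphi_\sigma(y-\theta)$ times a normal density with variance at least $\tau^2/2$. Poisson summation on the grid of spacing $\tau^2$ gives, uniformly in $x$ and $y$,

$$
\sum_{j\in\mathbb Z}\tau^2w(t_j|x)\varphi_\tau(y-t_j)=m^*(y|x)\{1+o(1/n)\}.
$$

The terms with $|t_j|>(\log n)^{2/3}$ have total mass $o(1/n)$. Set $u_j=\tau^2w(t_j|x)$ for the remaining $j\ne0$. Give the Cauchy density weight zero, and set

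$$
u_0=1-\sum_{j\ne0}u_j=\tau^2w(0|x)+o(1/n).
$$

The resulting mixture is within $o(1/n)$ of $m^*$ in $L^1$. For $j\ne0$ we may take

$$
\omega_j=C\tau^2e^{C|t_j|}\varphi_v(t_j),\qquad\underline u_j=C^{-1}\tau^2e^{-C|t_j|}\varphi_v(t_j).
$$

We may also take $\omega_0=C$ and $\underline u_0=\tau^2/C$. These satisfy the conditions of Lemma 2. The Cauchy component ensures that $m^*\le CJ\bar\phi$.

**Finite smoothness.** For a dyadic interval $I$, let $\mu_I(x)$ be the average of $m^*(\cdot|x)$ over $I$. Then $\mu_I\ge1/M$ and $\|\mu_I\|_s\le M$.

In a binary block, the true probabilities are $\mu_{I'}/(2\mu_I)$ for the two halves $I'$ of $I$. They are bounded below and have bounded $\|\cdot\|_s$ norm. Use them as the weights of the two degenerate Bernoulli laws. Lemma 2 applies.

In a terminal block with $I=[t,t+|I|]$, the true density is $\xi^*(z|x)=m^*(t+|I|z\,|\,x)/\mu_I(x)$. Uniformly, $\xi^*=1+o(1)$ and $\|\xi^*(z|\cdot)\|_s\le C$. Project it in $L^2[0,1]$ onto polynomials in $z$ of degree less than $\lceil s_0\rceil$. The projection integrates to one and is uniformly within $C|I|^{s_0}\le C\epsilon$ of $\xi^*$. Its degree-$r$ Bernstein coefficients are linear functionals of $\xi^*$ with norm at most $C$, and they equal $1+o(1)$. Dividing them by $J$ gives the weights $u_j$ of the Beta densities. Lemma 2 applies with $\omega_j=C/J$ and $\underline u_j=1/(2J)$, since $\bar\phi\equiv1$.

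**The lower bound.** This is the usual hypercube argument. Divide the relevant coordinates, including $y$ in Section 4.3, into $D\asymp n\epsilon^2$ boxes with sides of order $\epsilon^{1/s_l}$. Let $\mu$ be a signed sum of smooth bumps, one in each box, with height a small constant times $\epsilon$.

In Sections 4.1 and 4.2, fix two distinct covariate-free members $m_+$ and $m_-$ of the class, with a common kernel. Take $m=\{(1+\mu)m_++(1-\mu)m_-\}/2$. In Section 4.3, take $m=1+\mu$, with bumps that integrate to zero in $y$.

These densities lie in the class. Changing one sign alters the density only in the corresponding box, by an amount of order $\epsilon^2/D\asymp1/n$ in both $H_q^2$ and $D_{KL,q}$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) then bounds the minimax risk below by a constant times $D/n\asymp\epsilon^2$. ∎
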